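# Impact in the Limit: Short Proofs for Two Corrected Emptiness Checks on Alternating Data Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating data automata describe languages over infinite alphabets, and their emptiness problem is undecidable. For data theories with an interpolating decision procedure, Iosif and Xu proposed two semi-algorithms, based on lazy predicate abstraction and on IMPACT. Their theorems state that each finds an accepted word whenever there is one, and never reports emptiness wrongly. In this paper we give short, self-contained proofs of both statements for corrected versions of the procedures. Examples show that the printed versions need correction. For IMPACT we restore two conditions of McMillan's original method. A single induction on the limit of an execution then gives both halves of the theorem, for arbitrary interpolants. For predicate abstraction we make a few local repairs, and we prove termination on non-empty languages under explicit breadth-first conditions.

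## I. Introduction

Many verification tasks ask whether every trace of a system belongs to a specification. Alternation [2] makes boolean combinations of automata cheap, so that such an inclusion becomes an emptiness question about one automaton of moderate size.

When traces carry unbounded data, emptiness is usually undecidable. One then asks for a procedure that is *sound* (it reports emptiness only when the language is empty) and *refutationally complete* (it finds a word in every non-empty language). The two theorems of Iosif and Xu [6] assert these properties for two procedures on alternating data automata. The second theorem, about IMPACT, gives their paper its title.

Their proof of that theorem works with a post-image defined by substitution, which is monotone on positive formulae. It passes through a quantified characterization of substitution, a construction of positive interpolants, safety invariants, a labeling lemma and a decomposition of the input along covering edges. Termination is argued separately, on the grounds that breadth-first search reaches every input sequence. This last step is incomplete, because the search does not expand covered nodes.

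In this paper we read formulae as sets of configurations. Alternation and positivity then occur in one lemma only, and interpolants need no preprocessing. For IMPACT, we treat an execution that reports emptiness and one that runs forever in the same way: we look at the nodes that are uncovered infinitely often. One induction shows that their labels contain every reachable configuration. This proves soundness and refutational completeness together (Theorem 2). A similar walk along an accepting path handles predicate abstraction (Theorem 1). No result of [6] is used.

Our assumptions on the automata and the data theory are those of [6]. However, both theorems are false for the pseudocode exactly as printed there, so we prove them for corrected procedures:

- In IMPACT, leaves that become uncovered must be expanded, and covered nodes must not cover others. Omitting either condition is unsound (Section VI).
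- In predicate abstraction, besides some local repairs, we enforce the breadth-first behaviour that the proof in [6] presumes. Without it the procedure is sound, but can miss an accepted word forever (Section V).

These remarks concern the arXiv text [6] only.

**Related Work** The closest argument is McMillan's soundness proof for IMPACT [9]: in a finished tree, the labels of the uncovered nodes form an inductive invariant. The invariants of our Lemma 2, and both corrections to IMPACT, come from that work. What we add is the passage to the limit, which makes the same argument prove termination on non-empty languages. Limits of fair executions are a standard device in saturation theorem proving [1]. Fairness is also used in [10] to prove refutational completeness of symbolic execution of Horn clauses with subsumption.

Taking sets of states as configurations is the classical way to remove alternation. Its symbolic form for finite alphabets is surveyed in [3], and our Lemma 1 is that construction with data attached. For a richer first-order model, Iosif and Xu [7] relate acceptance to path formulae through execution forests and minimal models, neither of which is needed here.

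Lazy predicate abstraction originates in [5] and was applied to data automata in [8]. The observation that interpolants exclude a spurious path, used in Appendix B, goes back to [4].

## II. Preliminaries

We fix a non-empty data domain and an interpretation of the function and relation symbols on it. Formulae contain data variables and boolean variables, and substitutions avoid capture. We identify a valuation of boolean variables with the set of those it makes true. A formula is *positive* if each boolean variable occurs only under an even number of negations. A true positive formula stays true when this set grows.

As in [6], we assume throughout an *interpolating decision procedure*. It decides the satisfiability and entailment queries below, and supplies a model or an interpolant (Section IV) as appropriate.

For a set $X$ of variables, $X^i$ is a copy stamped with time $i$. We write $\phi^i$ for $\phi$ with all its free variables so stamped.

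## III. Alternating Data Automata

Let $\Sigma$ be a finite set of events. An *alternating data automaton* (ADA) [6] is a tuple $\mathcal A=\langle \mathbf x,Q,\iota,F,\Delta\rangle$, where:

- $\mathbf x$ and $Q$ are finite sets of data variables and of boolean variables (*states*);
- $\iota$ is a positive formula over $Q$, and $F\subseteq Q$;
- for $q\in Q$ and $a\in\Sigma$, the rule $\Delta(q,a)$ is a positive formula over $Q$, the previous data $\overline{\mathbf x}$ and the current data $\mathbf x$.

A *word* is a sequence $w=(a_1,\nu_1)\ldots(a_k,\nu_k)$ of events paired with valuations of $\mathbf x$. Put $\phi_0=\iota$, and obtain $\phi_i$ from $\phi_{i-1}$ by simultaneously replacing each state $q$ with $\Delta(q,a_i)[\mathbf x^{i-1}/\overline{\mathbf x},\mathbf x^i/\mathbf x]$. Then $w\in L(\mathcal A)$ if, for some $\nu_0$, the formula $\phi_k$ is true when each $\mathbf x^i$ is evaluated by $\nu_i$ and the states by $F$.

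## IV. Configurations and Interpolants for Emptiness

A *configuration* is a pair $(S,\nu)$, where $S\subseteq Q$ and $\nu$ is a valuation of $\mathbf x$. It is *initial* if $S$ satisfies $\iota$, and *final* if $S\subseteq F$. There is a *step*
$$(S,\nu)\xrightarrow{a}(S',\nu')$$
if $\Delta(q,a)$ is true for every $q\in S$ when $Q,\overline{\mathbf x},\mathbf x$ are evaluated by $S',\nu,\nu'$. A path of steps from an initial to a final configuration is *accepting*.

We identify a formula over $Q\cup\mathbf x$ with the set of configurations satisfying it, so that entailment is inclusion. The set of $a$-successors of the members of $\phi$ is written $\mathrm{Post}_a(\phi)$.

Given such a formula $\phi$ and a sequence $u=a_1\ldots a_k$, let $R_0$ be the set of states occurring in $\phi$. Let $R_i$ be the set of states occurring in the rules $\Delta(q,a_i)$ with $q\in R_{i-1}$. The *path formula* of [6] is $\Theta(\phi,u)=\phi^0\wedge\theta_1\wedge\dots\wedge\theta_{k+1}$, where
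$$\theta_i=\bigwedge_{q\in R_{i-1}}\Big(q^{i-1}\to\Delta(q,a_i)[Q^i/Q,\mathbf x^{i-1}/\overline{\mathbf x},\mathbf x^i/\mathbf x]\Big)\quad(1\le i\le k),\qquad \theta_{k+1}=\bigwedge_{q\in Q\setminus F}\neg q^k .$$

**Lemma 1.** *For a word $w=(a_1,\nu_1)\ldots(a_k,\nu_k)$, the following are equivalent:*

1. *$w\in L(\mathcal A)$;*
2. *there is an accepting path $(S_0,\nu_0)\xrightarrow{a_1}\cdots\xrightarrow{a_k}(S_k,\nu_k)$;*
3. *$\Theta(\iota,a_1\ldots a_k)$ has a model that evaluates $\mathbf x^i$ by $\nu_i$ for $1\le i\le k$.*

Thus every model of $\Theta(\iota,u)$ yields an accepted word, which we call *its word*. The feasibility test of [6] asks whether some word with events $u$ is accepted, so it is equivalent to satisfiability of $\Theta(\iota,u)$.

An *interpolant* for an unsatisfiable $\Theta(\phi,u)$ is a sequence $(I_0,\ldots,I_k)$ of formulae over $Q\cup\mathbf x$ such that $\phi\models I_0$, $\;I_{i-1}^{\,i-1}\wedge\theta_i\models I_i^{\,i}$ for $1\le i\le k$, and $I_k^{\,k}\wedge\theta_{k+1}$ is unsatisfiable. Unlike [6], we do not require it to be positive. Every $a_i$-step satisfies $\theta_i$ and every final configuration satisfies $\theta_{k+1}$. Hence
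$$\phi\subseteq I_0,\qquad \mathrm{Post}_{a_i}(I_{i-1})\subseteq I_i,\qquad I_k\text{ contains no final configuration.}\tag{1}$$

Both procedures below maintain a finite prefix-closed tree $T\subseteq\Sigma^*$, partitioned into a worklist $W$ and a set $N$ of processed nodes. Each node $n$ has a formula $\Lambda(n)$ as its *label*, and there are *covering edges* $m\lhd y$, directed from $m$ to $y$. The subtree of a node includes the node itself. Deleting a node also deletes its incident edges. An *instant* is a moment at which the condition of the main loop is tested.

## V. Predicate Abstraction for ADA Emptiness

The first procedure builds its labels from a growing set $\Pi$ of predicates. Lines 6–9 are called a *refinement*, with *pivot* $p$. A pivot exists, because $p=\varepsilon$ makes the formula on line 6 unsatisfiable.

**Algorithm 1** (lazy predicate abstraction, corrected)

```
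 1  T ← {ε}; Λ(ε) ← ι; W ← ⟨ε⟩; N ← ∅; ◁ ← ∅; Π ← {⊥}
 2  while W is not empty:
 3    move a node n [of least length] from W to N
 4    if Λ(n) contains a final configuration:
 5      if Θ(ι,n) has a model: return its word
 6      write n = pv, with v shortest such that Θ(Λ(p),v) is unsatisfiable
 7      add to Π the formulae of an interpolant for Θ(Λ(p),v)
 8      move to W the sources of covering edges into the subtree of p, then p
 9      delete those edges and all proper descendants of p
10    else for each a ∈ Σ with na ∉ T:
11      φ ← ⋀ {π ∈ Π : Post_a(Λ(n)) ⊆ π}
12      if φ ⊆ Λ(y) for some y ∈ N [with |y| ≤ |na|]: add n ◁ y
13      else:
14        add na to T, with label φ
15        for each leaf r ∈ W [with |r| ≥ |na|] such that Λ(r) ⊆ φ:
16          add m ◁ na whenever m is the parent of r or m ◁ r; delete r
17        add na to W
18  return true
```

Apart from the brackets, the listing makes three local repairs to the one in [6].

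- Line 4 tests the label against the acceptance condition. The printed test omits that condition.
- The pivot is reset once per refinement. The printed code resets it inside the loop over covering edges, which may be empty.
- Existing children are not duplicated (line 10), and only leaves are discarded (line 15). This keeps $T$ a tree with one node per sequence.

The bracketed *breadth-first conditions* say that short sequences go first and are never abandoned in favour of longer ones. A first-in first-out queue does not ensure this.

***Example*** Take one integer variable $x$, events $a,b,c$ tried in this order, $\iota=q_0$ and $F=\{q_4\}$. The rules other than $\bot$ are
$$\Delta(q_0,a)=q_1\wedge x=0,\qquad\Delta(q_0,b)=q_1\wedge x=1,\qquad\Delta(q_1,a)=q_1\wedge x=\overline x+2,$$
$$\Delta(q_0,c)=q_2,\qquad\Delta(q_2,a)=q_3,\qquad\Delta(q_3,a)=q_4 .$$
The accepted words are those with events $caa$. Put $t_0=a$, $t_1=b$ and $t_{i+2}=t_ia$, so that the exact post-image along $t_i$ is $q_1\wedge x=i$.

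Run Algorithm 1 without the brackets, using a first-in first-out queue and strongest interpolants, and letting the root cover all empty successors. A new node whose exact label is not yet in $\Pi$ gets the label $\top$ and discards every waiting leaf. Three refinements at the root lead to the queue $\langle t_0,t_1,c\rangle$. With a suitable order on line 8, which [6] leaves unspecified, the queues after the following refinements are
$$\langle\varepsilon,t_0\rangle,\quad\langle\varepsilon,t_0,t_1\rangle,\quad\langle t_0,t_1,c\rangle,\quad\langle t_1,c,t_2\rangle,\quad\langle t_2,c,t_3\rangle,\ \ldots$$
Indeed, for $i\ge2$, three expansions turn $\langle t_{i-1},c,t_i\rangle$ into $\langle t_{i+1},ca,t_{i+2}\rangle$. Then $t_{i+3}$ is created with label $\top$ and discards $ca$ and $t_{i+2}$. Its refinement has pivot $t_{i+1}$ and leaves $\langle t_i,c,t_{i+1}\rangle$. The execution is infinite, and $ca$ is never expanded. □

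**Theorem 1.** *Let $\mathcal A$ be an ADA over a theory with an interpolating decision procedure. With or without the breadth-first conditions, Algorithm 1 answers* true *only if $L(\mathcal A)=\emptyset$. With them, it stops and outputs a member of $L(\mathcal A)$ whenever $L(\mathcal A)\neq\emptyset$.*

## VI. IMPACT for ADA Emptiness

The second procedure strengthens labels in place and never deletes a node. Here a node is *covered* if it, or one of its ancestors, is the source of a covering edge. The worklist is a first-in first-out queue. We let $\prec$ be any strict total order on $\Sigma^*$ in which a sequence precedes its proper extensions, such as the lexicographic order used in [6].

**Algorithm 2** (IMPACT, corrected)

```
 1  T ← {ε}; Λ(ε) ← ι; W ← ⟨ε⟩; N ← ∅; ◁ ← ∅
 2  while W is not empty:
 3    dequeue n = a_1…a_k from W and add it to N
 4    if Θ(ι,n) has a model: return its word
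 5    let (I_0,…,I_k) be an interpolant for Θ(ι,n); closed ← false
 6    for i = 0,…,k, with s = a_1…a_i:
 7      if Λ(s) ⊈ I_i:
 8        delete the covering edges into s
 9        Λ(s) ← Λ(s) ∧ I_i
10        if not closed: closed ← Close(s)
11    for each uncovered leaf m ∈ N:                              (C1)
12      add every ma, a ∈ Σ, to T with label ⊤, and enqueue it
13  return true

    Close(s):
14    if Λ(s) ⊆ Λ(y) for some uncovered y ∈ N with y ≺ s:         (C2)
15      delete the covering edges into the subtree of s
16      add s ◁ y; return true
17    return false
```

Up to notation, this differs from [6] in two places. At (C1), the printed code expands only the current node $n$, although the proof in [6] relies on no uncovered leaf being forgotten. At (C2), the printed code allows $y$ to be covered. Each correction is needed even when the other is made.

***Example*** Take no data, events $a\prec b$ tried in this order, $\iota=q_0$ and $F=\{q_3\}$. The rules other than $\bot$ are $\Delta(q_0,b)=q_1$, $\Delta(q_1,a)=q_2$ and $\Delta(q_2,a)=q_3$, so $baa$ is accepted. All interpolants below are positive, and the root receives $(q_0)$.

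Without (C1), use $(q_0,q_1)$ for both $a$ and $b$. Then $b\lhd a$, so $b$ is not expanded. Next use $(q_0,\bot,\bot)$ for $aa$ and $ab$. This covers $a$ by the root and uncovers $b$. The queue is now empty and the answer is *true*.

Without (C2), use the following interpolants.

| $a$ | $b$ | $aa$ | $ab$ | $ba$ | $bb$ |
|---|---|---|---|---|---|
| $(q_0,q_2)$ | $(q_0,q_1)$ | $(q_0,\bot,q_2)$ | $(q_0,\bot,\bot)$ | $(q_0,q_1,q_2)$ | $(q_0,q_1,\bot)$ |

Processing $aa$ covers $a$ by the root and leaves $aa$ unexpanded, with label $q_2$. Later $ba\lhd aa$ and $bb\lhd\varepsilon$ are added. The answer is again *true*. □

**Theorem 2.** *Let $\mathcal A$ be an ADA over a theory with an interpolating decision procedure. Whichever interpolants and covering nodes are chosen, Algorithm 2 stops and outputs a member of $L(\mathcal A)$ if $L(\mathcal A)\ne\emptyset$, and it answers* true *only if $L(\mathcal A)=\emptyset$.*

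The only property of the queue used in the proof is that no node waits forever. The theorem therefore holds for every fair scheduling of the worklist.

## Appendix

### A. Proof of Lemma 1

*Proof:* We prove the equivalence for each fixed $\nu_0$, always evaluating the data of the $i$-th rule application by $\nu_{i-1},\nu_i$. Define
$$G_k=F,\qquad G_{i-1}=\{q\in Q:\Delta(q,a_i)\text{ is true under }G_i\}.$$
By the definition of substitution, $\phi_i$ has the same value under $G_i$ as $\phi_{i-1}$ has under $G_{i-1}$. So acceptance means that $G_0$ satisfies $\iota$.

(1⇒2) Take $S_i=G_i$.

(2⇒3) The path is a model.

(3⇒1) Let the model evaluate $Q^i$ by $S_i$. We show $S_i\cap R_i\subseteq G_i$ by downward induction. For $i=k$ this follows from $\theta_{k+1}$. If $q\in S_{i-1}\cap R_{i-1}$, then $\theta_i$ makes $\Delta(q,a_i)$ true under $S_i$. This rule is positive and mentions only states of $R_i$, so it is true under $G_i$, that is, $q\in G_{i-1}$. For the same reason $\iota$, which is true under $S_0$, is true under $G_0$. □

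### B. Proof of Theorem 1

*Proof:* Bracketed text applies when the breadth-first conditions are in force. Call $y\in T$ a *witness* for $(n,a)$ if $y=na$ or $n\lhd y$, and moreover $\mathrm{Post}_a(\Lambda(n))\subseteq\Lambda(y)$ [and $|y|\le|n|+1$]. At every instant:

> (∗) Each $n\in N$ has no final configuration in its label, and has a witness for every event.

Indeed, a node whose label contains a final configuration leaves $N$ again on lines 8–9. Any other node gets its witnesses on lines 10–17. An existing child is already a witness, since a label is fixed while its node is in $T$. When line 9 destroys a witness for $m$, the node $m$ is deleted or has been moved to $W$. When line 16 deletes a witness $r$, the node $na$ takes its place.

Suppose $L(\mathcal A)\neq\emptyset$, and take an accepting path $\gamma_0\xrightarrow{a_1}\cdots\xrightarrow{a_k}\gamma_k$ by Lemma 1. At any instant, start at the root $y_0=\varepsilon$, which is never deleted. As long as $y_{i-1}\in N$, let $y_i$ be a witness for $(y_{i-1},a_i)$. Then $\gamma_i\in\Lambda(y_i)$ [and $|y_i|\le i$]. As $\gamma_k$ is final, (∗) forces this walk to meet $W$. So $W$ is non-empty at every instant, and the answer is never *true*.

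Now assume the breadth-first conditions. The walk shows that only nodes of length at most $k$ are selected on line 3. We claim that each sequence causes at most one refinement.

The successive labels given to a fixed sequence can only shrink. This follows by induction on its length, since $\Pi$ grows and line 11 is monotone in $\Lambda(n)$. Let $n=pb_1\ldots b_\ell$ cause a refinement with interpolant $(I_0,\ldots,I_\ell)$. From then on, every label of $p$ is contained in $I_0$. The proper descendants of $p$ are deleted and all $I_j$ are in $\Pi$. So, by (1) and induction on $j$, every later label of $pb_1\ldots b_j$ is contained in $I_j$. Since $I_\ell$ contains no final configuration, the claim follows.

There are therefore finitely many refinements. After them no node leaves $N$, while each iteration adds to $N$ a sequence of length at most $k$. So the algorithm stops. It must do so on line 5, and the word it returns is accepted by Lemma 1. □

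### C. Proof of Theorem 2

**Lemma 2.** *At every instant of Algorithm 2:*

- *(a) $\mathrm{Post}_a(\Lambda(n))\subseteq\Lambda(na)$ whenever $na\in T$;*
- *(b) no node of $N$ has a final configuration in its label;*
- *(c) if $s\lhd y$, then $\Lambda(s)\subseteq\Lambda(y)$ and $y$ is uncovered.*

*Proof:* Labels only shrink, and new children are labeled $\top$. Lines 6–10 intersect the labels along the path to the dequeued node with $I_0,\ldots,I_k$, so (1) gives (a) and (b).

Item (c) holds when the edge is added, because $y\prec s$ puts $y$ outside the subtree of $s$. The edge is deleted before $\Lambda(y)$ shrinks (line 8) or $y$ becomes covered (line 15). □

*Proof of Theorem 2:* Any returned word is accepted, by Lemma 1. It thus suffices to show that $L(\mathcal A)=\emptyset$ if an execution returns no word. If the execution answers *true*, repeat its last instant forever. In either case there are infinitely many instants, and every node ever created is dequeued exactly once.

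Call a node *live* if it is uncovered at infinitely many instants. Let $\Lambda_\infty(n)$ be the intersection of all labels that $n$ ever has. We show by induction along paths that

> every configuration reachable from an initial one lies in $\Lambda_\infty(n)$ for some live node $n$.

Since $\iota\subseteq I_0$, lines 8–10 are never executed for the root. So the root is live and $\Lambda_\infty(\varepsilon)=\iota$.

Let $n$ be live, $\gamma\in\Lambda_\infty(n)$ and $\gamma\xrightarrow{a}\gamma'$. At some instant $n$ is in $N$ and uncovered, so its child $s=na$ exists by line 11. By (a), $\gamma'\in\Lambda_\infty(s)$. If $s$ is live, we are done.

Otherwise $s$ is covered from some instant on, and its subtree stops growing. Once all nodes of that subtree have been processed, Close$(s)$ is never called again. Hence only finitely many edges out of $s$ are ever added. Yet $s$ has an outgoing edge at each of the infinitely many instants at which $s$ is covered and its parent $n$ is not. So some edge $s\lhd y$ stays forever. By (c), $y$ is live and $\gamma'\in\Lambda_\infty(s)\subseteq\Lambda_\infty(y)$. This completes the induction.

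By (b), no $\Lambda_\infty(n)$ contains a final configuration. So there is no accepting path, and $L(\mathcal A)=\emptyset$ by Lemma 1. □
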